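# Maximum classes, valued fields, and o-minimal structures

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the family of sets $z<\Gamma(1+x_1+c_1)+c_2x_2+c_3$, definable in the o-minimal structure $\mathbb R_{\rm an}$, is not contained in any maximum family definable in an o-minimal expansion of $\mathbb R_{\rm an}$. For definable maximum families, this gives a negative answer to a question of Johnson and Laskowski.

The obstruction remains if "maximum" is weakened to "extremal", if only points in general position are considered, and if Boolean combinations are allowed.

Over non-archimedean fields we construct embeddings. Every family definable in an algebraically closed valued field lies in a maximum class of finite VC dimension, and every family definable in a $p$-adic field lies in an extremal class of finite VC dimension.

## 1 Introduction

Set systems which attain the Sauer–Shelah bound occur in discrete geometry as the cells of arrangements, and in learning theory as the classes whose compression is best understood. Floyd and Warmuth [13] proposed to compress a general class by first enlarging it to one of these. This paper studies when such an enlargement exists for the families that arise in model theory.

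For a family $\mathfrak C$ of subsets of $X$ and $S\subseteq X$, the *trace* of $\mathfrak C$ on $S$ is $\mathfrak C|_S=\{A\cap S:A\in\mathfrak C\}$. The family *shatters* $S$ if $\mathfrak C|_S=2^S$. Its *VC dimension* is the supremum of the sizes of the finite shattered sets.

**Definition** $\mathfrak C$ is *maximum of dimension $d$* if $\mathfrak C|_S$ has exactly $\sum_{i\le d}\binom{|S|}{i}$ members for every finite $S\subseteq X$. It is *extremal* if, for every finite $S$, the size of $\mathfrak C|_S$ equals the number of shattered subsets of $S$.

Maximum classes are extremal. Extremal classes are also called ample or lopsided [2, 17]. An extremal class of VC dimension $d$ has a compression scheme of size $d$ with no extra bits [20], and for a maximum class the scheme can be unlabeled [6].

The basic geometric example is due to Floyd [12]; see also [15]. As $P$ ranges over the real polynomials of degree at most $e$, the sets $\{x:P(x)>x_1^{2e+2}\}$ form a maximum class on any set of points with algebraically independent coordinates. The sets $\{P>0\}$ can be added without changing any finite trace. Ben-David and Litman [4] used embeddings of this kind to compress polynomial inequalities. The larger family is again definable, but it is maximum only in general position. The following definition allows for this.

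**Definition** A family of subsets of an open set $X\subseteq\mathbb R^k$ is *densely extremal* if its trace on some dense subset of $X$ is extremal. The dense subset need not be definable.

For a formula $\varphi(\bar x;\bar y)$ and a structure $\mathcal M$, let $\mathfrak C_\varphi$ be the family of sets defined by $\varphi(\bar x;\bar c)$ as $\bar c$ varies. Johnson and Laskowski [16] proved that, for o-minimal $\mathcal M$, the family $\mathfrak C_\varphi$ has an extended compression scheme whose size is the length of $\bar y$. They ended by asking whether every such family embeds, in some sense, in a maximum family, citing the polynomial case as their model.

Chase, Chornomaz, Hanneke, Moran and Yehudayoff [7] showed that embedding a class in an extremal one can increase the VC dimension exponentially. Their lower bound comes from the dual VC dimension, which is finite for any fixed o-minimal family. Embeddings of intersection-closed classes are studied in [23]. Bun and Juvekar [5] showed that the dimension needed to embed a class in halfspaces can grow exponentially under a single intersection.

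We prove two theorems. The first concerns the non-archimedean counterparts of o-minimal fields.

**Theorem 1.1.** *Let $K$ be a valued field, and let $\varphi(\bar x;\bar y)$ be a formula of valued fields whose variables range over $K$.*

1. *If $K$ is algebraically closed and nontrivially valued, then $\mathfrak C_\varphi$ is contained in a maximum class of finite dimension.*
2. *If $K$ is a finite extension of $\mathbb Q_p$, then $\mathfrak C_\varphi$ is contained in an extremal class of finite VC dimension.*

Part (1) cannot be proved by embedding in halfspaces. In positive characteristic a single formula defines the lines of arbitrarily large finite projective planes, which need halfspaces of unbounded dimension. Alon, Moran and Yehudayoff [1] embedded those particular classes in maximum classes of dimension 2. Our proof uses tropical convexity in place of real convexity.

For the second theorem, put $X=(0,1)^2\times(0,4)$ and

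$$F(c,x)=\Gamma(1+x_1+c_1)+c_2x_2+c_3,\qquad \mathfrak C_\Gamma=\big\{\{(x,z)\in X: z<F(c,x)\}:c\in(0,1)^3\big\}.$$

Only the restriction of the Gamma function to $[1,3]$ is used. Hence $\mathfrak C_\Gamma$ is definable in $\mathbb R_{\rm an}$, the real field with restricted analytic functions.

**Theorem 1.2.** *Let $\mathcal R$ be any o-minimal expansion of $\mathbb R_{\rm an}$. No densely extremal family of subsets of $X$ definable in $\mathcal R$ contains $\mathfrak C_\Gamma$.*

*More generally, there are no such families $\mathfrak H_1,\dots,\mathfrak H_k$ for which every member of $\mathfrak C_\Gamma$ is a Boolean combination of sets $A_1\in\mathfrak H_1,\dots,A_k\in\mathfrak H_k$.*

No bound is placed on the VC dimension or the number of parameters of the larger families. By contrast, every semialgebraic family admits such a Boolean representation. Extremality is preserved by pulling back along an injection and by symmetric difference with a fixed set, so the theorem also excludes embeddings that use definable versions of these operations. It does not exclude a maximum class that is definable in no such $\mathcal R$, and we do not settle that form of the question.

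The proof shows that, near a dense set of parameters, the boundary surfaces of a definable extremal family cut one another along curves of a finite-dimensional linear system. Such curves satisfy a differential equation which is polynomial in their derivatives. This contradicts Hölder's theorem on the Gamma function.

## 2 Extremal classes and tropical rank

We use two standard properties of extremal classes, for which see [2].

**Fact 2.1.** *Let $S$ be finite, and suppose $\mathfrak H\subseteq 2^S$ has exactly as many members as shattered sets. Then $\mathfrak H$ is extremal. Moreover, any $A,B\in\mathfrak H$ are joined by a sequence of members of $\mathfrak H$ obtained by switching the points of $A\triangle B$ one at a time, each exactly once.*

**Lemma 2.2.** *If every finite trace of $\mathfrak C$ is contained in an extremal class of VC dimension at most $d$, then so is $\mathfrak C$. The same holds for maximum classes of dimension $d$.*

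*Proof.* For each finite $S$, the admissible classes on $S$ form a nonempty finite set. These sets form an inverse system under taking traces, so there is a coherent choice $(\mathfrak H_S)_S$. Let $\mathfrak H$ consist of all $A$ with $A\cap S\in\mathfrak H_S$ for every finite $S$. Then $\mathfrak C\subseteq\mathfrak H$, and $\mathfrak H|_S=\mathfrak H_S$ by compactness of the product topology. $\square$

Fix a finite set $S$. Call $L\subseteq\mathbb R^S$ *monotonically connected* if any two of its points are joined by a continuous path in $L$ along which every coordinate is weakly monotone. For $t\in\mathbb R^S$ put

$$L(t)=\big\{\{x\in S:f(x)>t(x)\}:f\in L\big\}.$$

Lawrence [17] showed that convex sets give extremal classes, and Bandelt, Chepoi, Dress and Koolen [3] extended this to $\ell_1$-geodesic sets. The next lemma is a variant of their result with a dimension bound.

**Lemma 2.3.** *If $L$ is semialgebraic and monotonically connected, then for almost every $t$ the class $L(t)$ is extremal and shatters no set of size greater than $\dim L$.*

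*Proof.* We use induction on $|S|$. The cases $S=\emptyset$ and $L=\emptyset$ are trivial. Choose $x\in S$, put $S'=S\setminus\{x\}$, and write $t=(t',s)$. Let $L'$ and $L_s$ be the projections to $\mathbb R^{S'}$ of $L$ and of $\{f\in L:f(x)=s\}$. Both are monotonically connected.

For $A\subseteq Y\subseteq S'$ put

$$I_{Y,A}=\{f(x): f\in L,\ \{y\in Y:f(y)>t'(y)\}=A\}.$$

This is an interval, since a monotone path preserves every threshold condition on which its endpoints agree. For fixed $t'$, exclude the finitely many $s$ which are endpoints of these intervals. Then $I_{Y,A}$ meets both $(-\infty,s]$ and $(s,\infty)$ if and only if it contains $s$. It follows that

- $|L(t)|=|L'(t')|+|L_s(t')|$;
- $L(t)$ shatters $Y\cup\{x\}$ if and only if $L_s(t')$ shatters $Y$.

Also, $L(t)$ shatters $Y$ if and only if $L'(t')$ does. For all but finitely many $s$, the set $L_s$ is empty or has dimension less than $\dim L$. The exceptional sets are semialgebraic, so Fubini's theorem shows that the inductive conclusion holds for both $L'(t')$ and $L_s(t')$ for almost every $t$. Adding the counts and using Fact 2.1 finishes the proof. $\square$

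**Definition** Let $a:S\times T\to\mathbb R$, with $T$ finite. A sequence of pairs $(x_i,c_i)\in S\times T$ is *dominant* if there are reals $\lambda_i$ such that

$$a(x_i,c_i)+\lambda_i>a(x_i,c_j)+\lambda_j\qquad(i\ne j).$$

The *tropical rank* of $a$ is the greatest length of a dominant sequence.

This rank, and its relation to the dimension of the tropical span used below, are due to Develin, Santos and Sturmfels [9]. Extremal classes also arise in the related setting of mean payoff games; see [8].

**Proposition 2.4.** *Suppose $a,b:S\times T\to\mathbb R$ have tropical rank at most $r$ and differ in every entry. Then the sets $\{x:a(x,c)>b(x,c)\}$, for $c\in T$, lie in an extremal class of VC dimension at most $2r-1$.*

*Proof.* Let $L_a$ be the set of functions

$$x\mapsto\max_{c\in T}\,(a(x,c)+\lambda_c),\qquad\lambda\in\mathbb R^T.$$

It is semialgebraic, contains the columns of $a$, and is closed under maxima and addition of constants.

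For $\lambda$ in a dense set, each $x$ has a unique maximizer $c(x)$. Choosing one $x$ for each maximizer gives a dominant sequence, so at most $r$ maximizers occur. Thus each region on which $c(\cdot)$ is fixed has image of dimension at most $r$. These finitely many images are dense in $L_a$, so $\dim L_a\le r$. Likewise $\dim L_b\le r$.

Put $L=L_a-L_b$. Adding the same constant to both terms does not change their difference, so $\dim L\le 2r-1$. Given $f,f'\in L_a$ and $g,g'\in L_b$, consider the path

$$s\mapsto\max(f,f'+s)-\max(g,g'+s).$$

It lies in $L$, equals $f-g$ for $s\ll0$, and equals $f'-g'$ for $s\gg0$. Each coordinate is constant outside an interval and affine inside it. Hence $L$ is monotonically connected. Apply Lemma 2.3 with every $|t(x)|$ less than $\min|a-b|$. $\square$

## 3 Valued fields and uniformly definable families

By Lemma 2.2 it suffices to treat the trace of $\mathfrak C_\varphi$ on a finite set $S$, with a bound independent of $S$.

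### 3.1 Algebraically closed valued fields

**Fact 3.1** (Robinson [22])**.** *The theory of a nontrivially valued algebraically closed field is determined by its characteristic and residue characteristic. Every formula is equivalent to a Boolean combination of conditions $|f|\le|g|$, with $f,g$ polynomials.*

*Proof of Theorem 1.1(1).* Absorb any parameters of $\varphi$ into $\bar y$. The finite incidence patterns of $\varphi$ then depend only on the theory of $K$. We may therefore assume that $K$ has a real-valued non-archimedean absolute value.

Let $\mathcal K_e$ be the set of functions $S\to\mathbb R$ of the form $\max_j(\log|P_j|+\lambda_j)$, with finitely many polynomials $P_j$ of degree at most $e$ and reals $\lambda_j$. Then $\mathcal K_e+\mathcal K_{e'}\subseteq\mathcal K_{e+e'}$.

For $M$ large and $\epsilon>0$ small, the function

$$\max(\log|g|,-M)+\epsilon-\max(\log|f|,-M)$$

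is positive at the points of $S$ where $|f|\le|g|$, and negative at the others. Negation of a condition corresponds to a change of sign, and disjunction corresponds to

$$\max(a-b,\,a'-b')=\max(a+b',\,a'+b)-(b+b').$$

So there is $e$, depending only on $\varphi$, such that each member of $\mathfrak C_\varphi|_S$ has the form $\{a>b\}$ for some $a,b\in\mathcal K_e$ which are nowhere equal. Fix one such pair for each member.

Let $u(x)\in K^r$ list the monomials of degree at most $e$ at $x$. A sufficiently small perturbation of the vectors $u(x)$ leaves the finitely many chosen functions unchanged: nonzero polynomial values keep their absolute values, and zero values remain too small to affect a maximum. We may thus assume that any $r$ of the vectors $u(x)$ are independent. The chosen functions belong to the set $\mathcal K$ of real-valued functions of the form

$$x\mapsto\max_j\,(\log|\alpha_j\cdot u(x)|+\mu_j),\qquad \alpha_j\in K^r,\ \mu_j\in\mathbb R,$$

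where the maximum is over finitely many $j$.

**Claim 1.** *A matrix with columns in $\mathcal K$ has tropical rank at most $r$.*

Take a dominant sequence $(x_i,c_i)$ with constants $\lambda_i$. In column $c_i$, choose a term $\log|\alpha_i\cdot u|+\mu_i$ attaining the maximum at $x_i$. For $j\ne i$,

$$\log|\alpha_i\cdot u(x_i)|+\mu_i+\lambda_i>\log|\alpha_j\cdot u(x_i)|+\mu_j+\lambda_j.$$

So the diagonal term of $\det(\alpha_j\cdot u(x_i))$ is strictly larger in absolute value than every other term. The determinant is nonzero, and the sequence has length at most $r$.

**Claim 2.** *If $A\subseteq Y\subseteq S$ and $|Y|=2r-1$, there are nowhere equal $a,b\in\mathcal K$ with $\{a>b\}\cap Y=A$.*

Choose $s_x\in K^\times$ with $|s_x|>1$ for $x\in A$ and $|s_x|<1$ for $x\in Y\setminus A$. The equations

$$\alpha\cdot u(x)=s_x\,\beta\cdot u(x)\qquad(x\in Y)$$

have a nonzero solution $(\alpha,\beta)\in K^{2r}$.

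If $\beta\cdot u(x)=0$ for some $x\in Y$, then $(\alpha,\beta)$ lies in $u(x)^\perp\times u(x)^\perp$. On that space the other $2r-2$ equations form a square system. Its determinant is a nonzero polynomial in the $s_y$: by Laplace expansion, the coefficient of a product of $r-1$ distinct $s_y$ is, up to sign, a product of two minors which are nonzero by general position.

The permitted choices of $(s_x)$ are Zariski dense, so we can make all these determinants nonzero. Then $\beta\cdot u(x)\neq0$ throughout $Y$. Now take

$$a=\max(\log|\alpha\cdot u|,-M)+\epsilon,\qquad b=\max(\log|\beta\cdot u|,-M),$$

with $M$ large and $\epsilon$ small and generic. This proves Claim 2.

If $|S|<2r-1$, the power set of $S$ is the required class. Otherwise, apply Proposition 2.4 to the pairs representing $\mathfrak C_\varphi|_S$ together with the pairs from Claim 2. The resulting extremal class has VC dimension at most $2r-1$ and shatters every set of that size. It is therefore maximum of dimension $2r-1$. $\square$

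### 3.2 p-adic fields

Let $K$ be a finite extension of $\mathbb Q_p$, with valuation ring $\mathcal O$, uniformizer $\pi$, and $v(\pi)=1$. Recall that $(K^\times)^n$ is open and of finite index in $K^\times$.

**Fact 3.2** (Macintyre [18], Prestel–Roquette [21])**.** *For each formula $\varphi$ there are $n\ge2$ and finitely many polynomials over $K$ such that the truth of $\varphi$ depends only on which polynomials vanish and on the classes of the others modulo $(K^\times)^n$.*

Absolute values do not determine these classes. We encode them as a small perturbation of a matrix of valuations.

**Lemma 3.3.** *Let $f_1,\dots,f_k:S\times T\to K^\times$ be matrices of rank at most $r$. Suppose $\chi(x,c)\in\{0,1\}$ depends only on the classes of the $f_l(x,c)$ modulo $(K^\times)^n$. Put $w=-\sum_l v(f_l)$. Then the tropical rank of $w+\chi/3$ is bounded in terms of $K,k,r,n$.*

*Proof.* Suppose there is a long dominant sequence, with constants $\lambda_i$, and write $(i,j)$ for $(x_i,c_j)$. We repeatedly pass to subsequences by Ramsey's theorem. The numbers of colors depend only on $K,k,r,n$, so the subsequences can be kept as long as needed. We use the following observation.

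> $(*)$ A square matrix over $\mathcal O$ is nonsingular if its diagonal entries are units and all entries on one side of the diagonal lie in $\pi\mathcal O$.

**Step 1.** *We may assume $w(i,j)=\sigma_i+\tau_j$ for some numbers $\sigma_i,\tau_j$.*

Put $n_i=\lfloor\lambda_i\rfloor$. We may assume that the fractional parts of the $\lambda_i$ differ by less than $1/3$. Since $w$ is integer-valued, dominance gives

$$w(i,i)+n_i\ge w(i,j)+n_j.$$

The entrywise product $f=f_1\cdots f_k$ has rank at most $r^k$. So does the matrix

$$\frac{f(i,j)\pi^{-n_j}}{f(i,i)\pi^{-n_i}},$$

which has entries in $\mathcal O$ and ones on the diagonal. We may assume that either all or none of its entries above the diagonal are units, and likewise below. By $(*)$, all entries are units. This proves Step 1.

**Step 2.** *After rescaling rows and columns, each $f_l$ may be assumed to have only unit entries.*

Write $z_l=v(f_l)$. We may assume that the sign of

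$$z_l(i,j)+z_l(i',j')-z_l(i,j')-z_l(i',j)\tag{1}$$

depends only on $l$ and the order type of $(i,i',j,j')$, including equalities. Number the indices $0,\dots,m$, and put $\bar z_l(i,j)=z_l(i,j)-z_l(0,j)$.

For $i<i'<j<j'$, expression (1) is zero. Otherwise, take $r+1$ rows whose indices precede those of $r+1$ columns. By exchanging pairs, either the order-preserving or the order-reversing matching gives the unique determinant term of least valuation. This contradicts the rank bound.

Consequently, for $1\le i<m$, the value $\bar z_l(i,j)$ is the same for all $j>i$. Call it $\rho_{l,i}$, and put

$$h_l(i,j)=\frac{f_l(i,j)}{f_l(0,j)\,\pi^{\rho_{l,i}}}.$$

This matrix has rank at most $r$, and its entries above the diagonal are units. By Step 1, $\sum_l\bar z_l(i,j)$ does not depend on $j$. Hence

$$\sum_l v(h_l(i,j))=0\quad\text{for all }i,j\in\{1,\dots,m-1\}.\tag{2}$$

For fixed $l$, the sign of $v(h_l(i,j))$ is the same for all $1\le j<i<m$, by homogeneity of (1). It cannot be positive, since $(*)$ would then apply to rows $2,4,\dots,2r+2$ and columns $3,5,\dots,2r+3$. By (2), it is zero for every $l$.

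Similarly, the sign of $v(h_l(i,i))$ does not depend on $i$. It cannot be negative, since $(*)$ would apply to $h_l(i,j)/h_l(i,i)$. By (2), it too is zero. Thus every $h_l$ has unit entries on the indices $1,\dots,m-1$.

**Step 3.** *We may assume $\chi$ is constant.*

Choose $e\geq 1$ with $1+\pi^e\mathcal O\subseteq(K^\times)^n$. Pass to a subset of $\{1,\dots,m-1\}$ on which each $h_l$ is congruent modulo $\pi^e$ to constants $\alpha,\beta,\gamma\in\mathcal O$ above, on, and below the diagonal.

Suppose $s=\min(v(\beta-\alpha),v(\gamma-\alpha))<e$. The matrix with entries $(h_l(i,j)-\alpha)/\pi^s$ is integral and has rank at most $r+1$. If its diagonal entries are units, then $(*)$ applies to it. Otherwise $(*)$ applies after deleting the first row and last column. Both contradict the rank bound.

So $h_l$ has constant class modulo $(K^\times)^n$. We may also assume that the classes of $f_l(0,j)$ and $\pi^{\rho_{l,i}}$ do not depend on $j$ and $i$. Then each $f_l$ has constant class, and $\chi$ is constant.

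Finally, add the dominance inequalities for $(i,j)$ and $(j,i)$. By Steps 1 and 3 the two sides are equal, a contradiction. $\square$

*Proof of Theorem 1.1(2).* Choose a finite set $T$ of parameters realizing $\mathfrak C_\varphi|_S$. Replace each polynomial $f$ from Fact 3.2 by the pair $f+\pi^{nM}$, $f+\pi^{nM+1}$, with $M$ large. On $S\times T$, both are nonzero. They have the class of $f$ where $f\ne0$, and different classes where $f=0$.

The indicator $\chi$ of $\varphi$ therefore satisfies the hypothesis of Lemma 3.3, with $k,r,n$ depending only on $\varphi$. So does $1-\chi$. Apply Proposition 2.4 to $w+\chi/3$ and $w+(1-\chi)/3$. $\square$

## 4 O-minimal structures

Fix an o-minimal expansion $\mathcal R$ of $\mathbb R_{\rm an}$. "Definable" means definable in $\mathcal R$ with parameters. We use definable choice, $C^q$ cell decomposition, and their usual consequences [10]. In particular, a definable set is null exactly when it has empty interior, and a positive definable function on an open set is bounded away from zero on some smaller box.

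We also need the following theorem of van den Dries [11], which rests on the Marker–Steinhorn theorem [19].

**Fact 4.1.** *The closure of a definable family of subsets of $\mathbb R^k$ in the product topology of $2^{\mathbb R^k}$ is a definable family.*

Throughout, $X=(0,1)^2\times(0,4)$, and cubes are open and axis-parallel.

**Lemma 4.2.** *For each definable family of subsets of $X$ there is $C$ such that any member containing no cube of side $s$ has measure at most $Cs$.*

*Proof.* Put $E_i(Z)=\{y:y+[0,s]e_i\subseteq Z\}$. In a definable family, each line meets $Z$ in a bounded number of points and intervals. Thus $Z\setminus E_i(Z)$ has measure $O(s)$, uniformly in $Z$. The sets $E_i(Z)$ again form a definable family, with $s$ as a further parameter. If $Z$ contains no cube of side $s$, then $E_3E_2E_1(Z)$ is empty, and the bound follows. $\square$

The next lemma is the only place in this section where extremality is used.

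**Lemma 4.3.** *Let $\mathfrak H$ be a nonempty, definable, densely extremal family on $X$. There is a definable family $(A_a)_{a\in P}$ with the following properties.*

1. *Every member of $\mathfrak H$ differs from some $A_a$ by a null set.*
2. *The function $d(a,b)=\operatorname{vol}(A_a\triangle A_b)$ is a metric making $P$ compact.*
3. *For $a,a'\in P$ and $\epsilon>0$, there is a chain $a=b_0,\dots,b_\ell=a'$ such that, for all $i$,*

$$d(b_i,b_{i+1})<\epsilon,\qquad \operatorname{vol}\big((A_{b_i}\triangle A_a)\setminus(A_a\triangle A_{a'})\big)<\epsilon.$$

*Proof.* Replace $\mathfrak H$ by its closure. This is definable by Fact 4.1 and has the same finite traces. Let $(A_a)_{a\in P}$ be a definable set of representatives modulo null sets. Then (1) holds.

For $s>0$, choose a finite subset $S$ of the dense set which meets every cube of side $s$ in $X$. By Lemma 4.2, two members of $\mathfrak H$ with the same trace on $S$ are at distance $O(s)$. Hence every sequence in $\mathfrak H$ has a Cauchy subsequence, and then a subsequence whose indicators converge almost everywhere. A cluster point of that subsequence in $2^X$ belongs to $\mathfrak H$ and is its limit in measure. This proves (2).

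For (3), join $A_a\cap S$ to $A_{a'}\cap S$ as in Fact 2.1, and lift the sequence to members $B_i\in\mathfrak H$, starting at $A_a$ and ending at $A_{a'}$. Consecutive members differ at no more than one point of $S$, so their symmetric difference contains no cube of side $2s$. Each set $(B_i\triangle A_a)\setminus(A_a\triangle A_{a'})$ misses $S$. All these sets have measure $O(s)$ by Lemma 4.2. Take $s$ small and replace the $B_i$ by their representatives. $\square$

### 4.1 Regular parameters

Fix $(A_a)_{a\in P}$ as in Lemma 4.3, and an integer $q\ge2$.

**Definition** A *chart* is an open cell $Q\subseteq\mathbb R^m$, identified with a subset of $P$ by a definable injection, together with finitely many disjoint open cells $D\subseteq Q\times(0,1)^2$. Each $D$ carries definable $C^q$ functions $0=g_0<g_1<\dots<g_\ell=4$. We require:

(a) for each $a\in Q$, the fibers $D_a$ cover almost all of $(0,1)^2$;

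(b) the truth of $(x,z)\in A_a$ is constant on each band $g_j(a,x)<z<g_{j+1}(a,x)$ over $D$;

(c) for each $g=g_j$, the space
$$N_g(a,x)=\{\xi\in\mathbb R^m:\partial_\xi g(a,\cdot)\text{ vanishes near }x\}$$
has constant dimension on $D$, where $\partial_\xi$ differentiates with respect to $a$.

A function $g_j$ with $0<j<\ell$ is a *sheet* if the truth values on its two adjacent bands differ.

The set $P$ is a finite disjoint union of charts. To see this, identify each cell of top dimension in $P$ with an open cell in some $\mathbb R^m$. A $C^q$ cell decomposition gives (a) and (b) over its open subcells. A further decomposition of $\mathbb R^m\times\mathbb R^2$ gives (c). The remaining part of $P$ has smaller dimension, and we repeat. Fix such a partition.

By (a), (b) and dominated convergence, the inclusion of a chart $Q$ in $(P,d)$ is continuous. It is therefore a homeomorphism onto its image on each compact subset of $Q$.

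Let $g$ be a sheet over $D$. For $x'$ near $x$ we have $N_g(a,x)\subseteq N_g(a,x')$. By (c) and the connectedness of $D_a$, this space does not depend on $x$; call it $N_g(a)$. Put

$$V_a=\{\partial_\xi g(a,\cdot):\xi\in\mathbb R^m\}.$$

This is a space of $C^{q-1}$ functions on $D_a$. Its dimension is independent of $a$ and at most $\dim P$. No nonzero member of $V_a$ vanishes on a nonempty open set.

**Definition** A point $a$ of a chart $Q$ is *regular* if every Euclidean neighborhood of $a$ in $Q$ contains a ball of $(P,d)$ centered at $a$.

**Lemma 4.4.** *The regular points form a definable dense subset of $(P,d)$.*

*Proof.* By Lemma 4.2, the definable sets

$$\{b: A_a\triangle A_b\text{ contains no cube of side }s\},\qquad s>0,$$

form a neighborhood basis at $a$. So regularity is definable.

The compact space $(P,d)$ is a countable union of closed sets, each a compact box in a chart. By Baire's theorem, the union of their $d$-interiors is dense. Every point of such an interior is regular, since the two topologies agree on the box. $\square$

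**Proposition 4.5.** *Let $a$ be regular, let $g$ be a sheet over $D$, and let $x^0\in D_a$. There is an open neighborhood $U\subseteq D_a$ of $x^0$ such that, for all $a'$ sufficiently near $a$, the set*

$$Z=\{x\in U:g(a',x)=g(a,x)\}$$

*either equals $U$ or lies in the zero set of a nonzero member of $V_a$.*

*Proof.* Choose neighborhoods $W_0$ of $a$ and $U$ of $x^0$, with $W_0\times U\subseteq D$, and an open interval $J$. We choose them so that on $W_0\times U$ the function $g$ takes values in $J$, while the other $g_j$ do not. For $b\in W_0$, the set $A_b\cap(U\times J)$ is then, up to a null set, the region on one fixed side of the graph of $g(b,\cdot)$.

Put $n=\dim V_a$. Choose $x^1,\dots,x^n\in U$ such that evaluation at these points is an isomorphism $V_a\to\mathbb R^n$, and put

$$\eta(b)=(g(b,x^1),\dots,g(b,x^n)).$$

The derivative of $\eta$ has rank $n$ near $a$. Its kernel at $b$ contains $N_g(b)$, which has dimension $m-n$, so they are equal. By the submersion theorem, there is a compact neighborhood $W\subseteq W_0$ of $a$ and a $C^1$ function $\tilde g$ with

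$$g(b,x)=\tilde g(\eta(b),x)\qquad(b\in W,\ x\in U).$$

As $a$ is regular, $W$ contains the $d$-ball of some radius $2\delta$ about $a$. Let $d(a,a')<\delta$. If $\eta(a')=\eta(a)$, then $Z=U$.

Otherwise, fix $0<s<|\eta(a')-\eta(a)|$. For $\epsilon<\delta$, the chain from Lemma 4.3(3) stays within distance $2\delta$ of $a$, and hence in $W$. The map $\eta$ is uniformly continuous on $(W,d)$. So some member $b$ of the chain has $|\eta(b)-\eta(a)|=s+o(1)$ as $\epsilon\to0$. Compactness gives $b_s\in W$ such that

$$|\eta(b_s)-\eta(a)|=s,\qquad A_{b_s}\triangle A_a\subseteq A_a\triangle A_{a'}\ \text{ up to a null set.}$$

By continuity, $g(b_s,x)$ lies between $g(a,x)$ and $g(a',x)$ for every $x\in U$. In particular,

$$\tilde g(\eta(b_s),x)=\tilde g(\eta(a),x)\qquad(x\in Z).$$

Let $s\to0$ along a sequence for which $(\eta(b_s)-\eta(a))/s$ tends to a unit vector $y$. The directional derivative $\partial_y\tilde g(\eta(a),\cdot)$ vanishes on $Z$, and is the restriction of a member of $V_a$. It is nonzero because its value at $x^i$ is $y_i$. $\square$

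### 4.2 Curves in a linear system

The following is a form of the classical Wronskian equation for the curves of a linear system.

**Lemma 4.6.** *Let $n\geq1$, and let $u_1,\dots,u_n$ be $C^n$ functions on a nonempty open set $U\subseteq\mathbb R^2$ which are linearly independent on every nonempty open subset. There are $x^*\in U$ and a nonzero real polynomial $R$ of degree at most $n^2$ such that*

$$R\big(\psi'(x_1^*),\dots,\psi^{(n-1)}(x_1^*)\big)=0$$

*for every $C^n$ function $\psi$ whose graph passes through $x^*$ and, near $x^*$, lies in the zero set of a nontrivial linear combination of the $u_i$.*

*Proof.* Write $u=(u_1,\dots,u_n)$ and $w_j=\frac{d^j}{dx_1^j}u(x_1,\psi(x_1))$. At a fixed point of $U$, the vector $w_j$ is a polynomial of degree at most $j$ in $\psi',\dots,\psi^{(j)}$. Take $R=\det(w_0,\dots,w_{n-1})$. It vanishes for all the curves in question, so it remains to find a point where $R$ is not the zero polynomial.

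Let $k\le n$ be greatest such that $w_0,\dots,w_{k-1}$ are independent at some $x^*\in U$, for some polynomial $\psi$ whose graph passes through $x^*$. Then $k\ge1$. Suppose $k<n$, and consider the curves

$$\psi_\lambda(x_1)=\psi(x_1)+\lambda(x_1-x_1^*)^k.$$

For small $\lambda$ and $x_1$ near $x_1^*$, the vectors $w_0,\dots,w_{k-1}$ remain independent, and $w_k$ lies in their span by maximality. That span is therefore constant along each curve. Its value at $x_1^*$ does not depend on $\lambda$.

Thus $u$ takes values in one proper subspace along all these curves. They cover a nonempty open set, contradicting independence. $\square$

We next describe an open condition that prevents such an equation. Fix $N\ge1$ and $p\ge1$, and put $q=N+p+1$. Let $G$ be $C^q$ near $(c,x)\in\mathbb R^3\times\mathbb R^2$.

If $\partial_{c_3}G(c,x)\ne0$, the implicit function theorem gives a curve

$$c(\epsilon)=(c_1+\epsilon,\ c_2+\epsilon,\ c_3+\theta(\epsilon)),\qquad \theta(0)=0,$$

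with $G(c(\epsilon),x)=G(c,x)$. The function

$$\Phi(\epsilon,y)=\frac{G(c(\epsilon),y)-G(c,y)}{\epsilon}$$

extends to a $C^{q-1}$ function at $\epsilon=0$, and $\Phi(\epsilon,x)=0$. If also $\partial_{y_2}\Phi(0,x)\ne0$, its zero set near $(0,x)$ is a graph $y_2=\psi(\epsilon,y_1)$. Put

$$j_k(\epsilon)=\partial_{y_1}^k\psi(\epsilon,x_1),\qquad 1\le k\le N.$$

**Definition** $G$ is *$(N,p)$-free at $(c,x)$* if both nonvanishing conditions hold, and the monomials of degree at most $N^2$ in $j_1(\epsilon),\dots,j_N(\epsilon)$ have linearly independent Taylor polynomials of order $p$ at $\epsilon=0$.

By implicit differentiation, these Taylor coefficients depend continuously on the derivatives of $G$ of order at most $q$ at $(c,x)$. Hence freeness is an open condition on those derivatives.

**Fact 4.7** (Hölder [14])**.** *The functions $\Gamma,\Gamma',\Gamma'',\dots$ are algebraically independent over the field of rational functions.*

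**Lemma 4.8.** *For every $N$ there is $p$ such that $F$ is $(N,p)$-free on a dense open subset of $(0,1)^5$.*

*Proof.* For $G=F$, both derivatives required to be nonzero equal 1. With $s=1+x_1+c_1$, direct computation gives

$$j_k(\epsilon)=-\frac{\Gamma^{(k)}(s+\epsilon)-\Gamma^{(k)}(s)}{\epsilon}.$$

For fixed $s$, the field $\mathbb R(\epsilon,j_1,\dots,j_N)$ has transcendence degree $N+1$ by Fact 4.7. The monomials in the $j_k$ are therefore linearly independent analytic germs.

Take $s=2$, and choose $p$ so that the relevant Taylor polynomials are independent. A minor witnessing this is analytic in $s\in(1,3)$, and so is nonzero outside a discrete set. $\square$

### 4.3 Proof of Theorem 1.2

The first assertion is a case of the second. Suppose that $\mathfrak H_1,\dots,\mathfrak H_k$ exist. By definable choice, select the sets $A_i^c\in\mathfrak H_i$ representing $\{z<F(c,x)\}$ definably in $c$.

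Call $z$ a *jump* of a definable set over $x$ if membership in its fiber over $x$ differs immediately below and immediately above $z$. For every $(c,x)$, the number $F(c,x)$ is a jump of some $A_i^c$. One index $i$ therefore works on an open box $\Omega\subseteq(0,1)^5$. Write $B^c=A_i^c$.

Apply Lemma 4.3 to $\mathfrak H_i$, and put $N=\max(1,\dim P)$. Choose $p$ by Lemma 4.8, and partition $P$ into charts with $q=N+p+1$. By Lemma 4.4 and definable choice, there are regular parameters $a(c,t)$, definable in $c$ and $t>0$, such that $A_{a(c,t)}\triangle B^c$ contains no cube of side $t$. By Lemma 4.2, the measure of this set tends to zero with $t$.

**Step 1.** *Some sheet converges to $F$ on an open box.*

Fix $c$. By o-minimality, the sets $A_{a(c,t)}$ have a definable pointwise limit $B_0^c$ as $t\to0$. It differs from $B^c$ by a null set. For almost every $x$, the following hold:

- the fibers of $B_0^c$ and $B^c$ over $x$ differ by a finite set;
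- the point $(a(c,t),x)$ lies in one fixed cell $D$ of one chart for all small $t$.

The second assertion follows from o-minimality, condition (a), and Fatou's lemma.

Take such an $x$ with $(c,x)\in\Omega$. Each $g_j(a(c,t),x)$ has a limit as $t\to0$. There are $z_-<F(c,x)<z_+$, arbitrarily close together and different from these limits, such that exactly one of $(x,z_\pm)$ lies in $B_0^c$. For small $t$, these points lie in bands with different truth values, so a sheet passes between them. As there are finitely many sheets, one of them converges to $F(c,x)$.

There are finitely many choices of chart, cell and sheet, and the condition that a given choice works is definable. After shrinking $\Omega$, one sheet $g$ works throughout. After shrinking again, there is $t_0>0$ such that $a(c,t)$ is $C^q$ in $c$, and

$$G_t(c,x)=g(a(c,t),x)$$

is defined on all of $\Omega$, for $0<t<t_0$. These $C^q$ functions converge pointwise to $F$.

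**Step 2.** *On a smaller box, all derivatives of order at most $q$ converge to those of $F$.*

Let $f_t$ be a definable family of $C^1$ functions converging pointwise to a definable $C^1$ function $f$, and let $\partial$ be a partial derivative. At each point, $\partial f_t$ has a limit in $[-\infty,\infty]$.

Suppose this limit differs from $\partial f$ on an open set. Then on some box, $\partial f_t-\partial f$ has constant sign and is bounded away from zero, uniformly for small $t$. Integrating along a segment contradicts pointwise convergence. Thus $\partial f_t\to\partial f$ on a dense open set. Applying this successively to each derivative proves Step 2.

**Step 3.** *The contradiction.*

By Lemma 4.8, choose $(c,x^0)$ in the box from Step 2 at which $F$ is $(N,p)$-free. Since freeness is open, we can fix $t$ so that $G=G_t$ is $(N,p)$-free at $(c,x)$ for all $x$ near $x^0$.

Apply Proposition 4.5 to $a=a(c,t)$ and $x^0$, obtaining $U$. Let $U'\subseteq U$ be an open neighborhood of $x^0$ on which freeness holds, and put $n=\dim V_a\le N$. If $n\ge1$, apply Lemma 4.6 on $U'$ to a basis of $V_a$, obtaining $x^*$ and $R$. If $n=0$, take any $x^*\in U'$.

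Form $c(\epsilon)$, $\psi$ and the $j_k$ for $G$ at $(c,x^*)$. For small $\epsilon\ne0$, the set

$$\{y\in U:G(c(\epsilon),y)=G(c,y)\}$$

coincides near $x^*$ with the curve $y_2=\psi(\epsilon,y_1)$. It is therefore not all of $U$. Since $a(c(\epsilon),t)\to a$, Proposition 4.5 places it in the zero set of a nonzero member of $V_a$. Hence $n\ge1$, and

$$R(j_1(\epsilon),\dots,j_{n-1}(\epsilon))=0$$

for all small $\epsilon$. This is a nontrivial linear relation among monomials of degree at most $N^2$ in the $j_k$. It contradicts freeness at $(c,x^*)$. $\square$

## 5 Discussion

The embedding of polynomial inequalities in definable maximum families does not extend to all o-minimal families, even up to Boolean combinations. The family $\mathfrak C_\Gamma$ has an extended compression scheme of size 3 by [16], but this scheme cannot be obtained by passing to a maximum family in an o-minimal expansion of $\mathbb R_{\rm an}$.

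We have not determined whether $\mathfrak C_\Gamma$ lies in some non-definable maximum class of finite dimension. Our argument needs definability to obtain smooth sheets at regular parameters, and to make those sheets converge to $F$ with their derivatives. It also leaves the real field and the real exponential field undecided, since their definable functions are piecewise differentially algebraic. Proposition 4.5 does not involve the Gamma function, so it applies to extremal families in those structures as well. What is missing there is a replacement for Lemma 4.8.

In the $p$-adic case we obtain extremal classes, and we do not know whether maximum classes are possible. Over an algebraically closed valued field, Claim 2 of Section 3.1 shatters every set of the largest permitted size. A corresponding interpolation statement for the perturbed valuations of Lemma 3.3 would give maximum classes over $\mathbb Q_p$.
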